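# Collapse and recovery of communication as the mutation radius grows in atomic signaling games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the atomic signaling game of Fox, Touri and Shamma, agents imitate the fittest member of the population and occasionally mutate to a random language within Hamming distance $d$. We ask how long-run communication efficiency depends on $d$. We fix a population of at least three agents, send the mutation probability to zero, and then let the vocabulary grow, with $m$ objects and $n\sim\lambda m$ symbols, where $\lambda>1$. There are two sharp thresholds. Efficiency tends to one for radii up to an explicit multiple of $\sqrt m$, and then falls along an explicit algebraic curve. It tends to zero for radii much larger than $\sqrt m$, until $d/m$ reaches $(3\lambda-1)/6$. Above that value it again tends to one. The second threshold depends on neither the population size nor the revision probabilities.

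## 1 Introduction

A population that communicates must find a shared code, and must keep it while its members make errors. Signaling games [7, 10] are a standard model of both tasks. Each agent has a rule for naming objects and a rule for interpreting symbols, and is rewarded when an object is conveyed correctly.

In infinite populations, the replicator dynamics can stall at inefficient codes [6, 12]. Finite populations appear to do better. Pawlowitsch [11] found that weak selection in the Moran process favors efficient languages. Fox, Touri and Shamma [3], whose model we use, studied imitation of the fittest with rare mutations. A mutant in their model is drawn uniformly from the Hamming disk of radius $d$ around its parent.

Does this radius matter? Theorem 2 of [3] asserts that only optimal languages are stochastically stable, whatever the radius. That assertion fails when the numbers of objects and symbols differ, as a small example in Section 3.2 shows. Efficiency then depends on the weights of the limiting stationary distribution, which resistance calculations do not supply.

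We compute the resulting efficiency for a fixed population of at least three agents and a large vocabulary with $n/m\to\lambda>1$. Small mutations preserve almost all communication, intermediate ones destroy almost all of it, and very large ones preserve it again. Both transitions are located to leading order.

The first transition resembles the error thresholds known for molecular sequences [2] and for language learning [10]. Those thresholds set a positive error rate against the strength of selection. Here the error rate tends to zero, and a mutant that is less fit than the residents is never copied. The effect also differs from that of state-dependent mutation rates [1], since our rate is constant and our mutation kernel is symmetric. We know of no earlier result giving either threshold.

The proofs start from the rare-mutation reduction of Fudenberg and Imhof [4]. They combine double counting, as in the switching method of enumeration [9], with exponential drift functions in the manner of [5].

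Section 2 describes languages and their mutations. Section 3 defines the dynamics, then states and proves the main theorem. Section 4 lists what remains open, and an appendix records two standard facts about Markov chains.

## 2 Signaling Games

### 2.1 Setup

There are $m$ objects and $n>m$ symbols. (The model is unchanged if the two roles are exchanged.) A language is a pair $(P,Q)$ of binary row-stochastic matrices, of sizes $m\times n$ and $n\times m$. We regard objects and symbols as the two sides of a set of $M=m+n$ vertices. A language is then a map $x$ that points every vertex at a vertex of the other side. Write $n_v$ for the size of the side opposite to $v$.

A *word* of $x$ is a pair of vertices that point at each other. The number of words,
$$t=t(x)=\operatorname{tr}(PQ),$$
is the *level* of $x$, and $t/m$ is its *efficiency*. A language of level $m$ is *aligned*. Vertices that belong to words are *bound*. The other $F=M-2t\ge n-m$ vertices are *free*.

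The payoff between $x=(P,Q)$ and $y=(P',Q')$ is
$$s(x,y)=\operatorname{tr}(PQ')+\operatorname{tr}(P'Q)=\#\{v:x(y(v))=v\}.$$
In a population using $x_1,\dots,x_N$, agent $i$ has fitness $\frac1{N-1}\sum_{j\ne i}s(x_i,x_j)$.

### 2.2 The parts of a mutation

A mutant $y$ of $x$ is described by its *edits*, the pairs $(v,w)$ with $y(v)=w\ne x(v)$. We say that $v$ is edited and that $w$ is the target. The edit is a *reply* if $x(w)=v$. The target of a reply is free, and each free vertex is the target of exactly one possible reply. Put
$$g=s(x,y)-2t(x),\qquad \Delta=t(y)-t(x).$$
The *gain* $g$ is additive over edits, which are of four kinds.

| Kind | Edited vertex | Reply? | Gain | Number in $y$ |
|---|---|---|---|---|
| idle | free | no | $0$ | $I$ |
| repair | free | yes | $+1$ | $R$ |
| break | bound | no | $-1$ | $B$ |
| switch | bound | yes | $0$ | $S$ |

Let $J=R+S$ count the replies. Let $J'$ count the *stale* replies, those whose target is also edited. A *coinage* is a pair of edited vertices that point at each other in $y$. Neither of its edits is a reply. Let $K$ count the coinages, and let $E$ count the words of $x$ with both vertices edited.

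The mutation creates $J-J'+K$ words and destroys $B+S-E$. Hence
$$g=R-B,\qquad \Delta=g-J'+K+E. \tag{1}$$

Let $h_v$ be the number of possible replies at $v$, so that $\sum_v h_v=F$. There are $a_v=n_v-1-h_v$ other possible edits at $v$. Since no reply has a bound target,
$$a_v\ge t-1\ \text{ for all }v,\qquad a_v\ge m/3\ \text{ for all but }O(M/m)\text{ vertices}. \tag{2}$$
Finally, let $H(x)$ be the number of possible repairs, and let $H^*(x)\le H(x)$ be the number of vertices at which a repair is possible.

## 3 Evolutionary Dynamics

### 3.1 The model

We use the dynamics of [3, Section 3.1] with $N\ge3$ agents. In each period, agent $i$ revises independently with probability $p_i\in(0,1)$.

- With probability $1-\epsilon$, a revising agent copies a uniformly chosen fittest agent. The revising agents may share this draw or draw independently.
- With probability $\epsilon$, she draws a language uniformly from the disk of radius $d\ge1$ around her own.

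The distance in [3] is half the number of edits. The disk therefore consists of the mutants with at most
$$D=\min\{\lfloor 2d\rfloor,M\}$$
edits.

If $k$ agents use $y$ and the rest use $x$, the fitness advantage of $y$ is
$$\frac{(N-k-1)g+(k-1)(2\Delta-g)}{N-1}.$$
Let $\phi(g,\Delta)$ be the probability that a single mutant takes over when $\epsilon=0$, the mutant being agent $i$ with probability proportional to $p_i$. If $g<0$, the mutant is never copied. If $g\ge0$, all other agents may copy it at once. If $g=\Delta=1$, it is strictly fitter for every $k$. Thus
$$\phi=0\ \text{ if }g<0,\qquad \phi\ge N^{-N}\prod_i p_i\ \text{ if }g\ge0,\qquad \phi(1,1)=1. \tag{3}$$
A mutant in the disk is *viable* if $g\ge0$. We write $\phi_*=\phi(0,-1)$. This constant does not depend on $m$, $n$ or $d$.

### 3.2 Long-run efficiency

Let $W(x)$ be the sum of $\phi(g,\Delta)$ over the disk around $x$. The *jump chain* moves from $x$ to a mutant $y$ in this disk with probability $\mathbb P_x(y)=\phi(g,\Delta)/W(x)$.

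**Proposition 1.** *The jump chain has a unique stationary distribution $\nu$. As $\epsilon\to0$, the stationary distribution of the population converges to a distribution $\mu$ on states in which all agents use one language, and*
$$\mu(x)\propto \nu(x)/W(x).$$

*Proof.* Edits at free vertices have nonnegative gain. Pairing free objects with free symbols therefore leads from any language to an aligned one. In an aligned language, a free symbol can be pointed at any object, and that object can then switch to it. Since $n>m$, these moves connect all aligned languages. So there is only one closed class. The rest is the standard reduction recalled in the appendix. ∎

Aligned languages do not form a closed set. Let $x$ have the words $1\leftrightarrow a$ and $2\leftrightarrow b$, and a third symbol $c\to1$. The two edits $1\to c$ and $c\to2$ give $g=0$ and $\Delta=-1$. One mutation can thus lower the level, contrary to a step in the proof of Claim 3 of [3]. Our main result measures the accumulated effect of such losses.

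**Theorem 1.** *Fix $N\ge3$ and $p_1,\dots,p_N\in(0,1)$. Let $m\to\infty$ with $n/m\to\lambda\in(1,\infty)$ and $d=d(m)\ge1$. Draw $x$ from $\mu$. The following limits hold in probability.*

*(i) If $d/\sqrt m\to\gamma\in[0,\infty)$, then $t(x)/m\to z_\gamma$, where*
$$z_\gamma=\max\{z\in[0,1]:\rho(z)\le1\},\qquad \rho(z)=\frac{8\phi_*\lambda\gamma^2z}{(2\lambda-(1+\lambda)z)^2}.$$
*In particular, $z_\gamma=1$ exactly when $\gamma\le(\lambda-1)/\sqrt{8\phi_*\lambda}$.*

*(ii) If $d/\sqrt m\to\infty$ and $\limsup d/m<(3\lambda-1)/6$, then $t(x)/m\to0$.*

*(iii) If $\liminf d/m>(3\lambda-1)/6$, then $t(x)/m\to1$.*

After some counting estimates, we treat the cases $\sqrt m\ll D\ll m$, $D=O(\sqrt m)$ and $D\asymp m$. By passing to subsequences, these cases suffice.

Throughout, $\eta>0$ is a small constant and $m$ is large. The positive constants $c$ and $C$ may change from line to line. They may depend on $\eta$ and other fixed parameters, but never on $m$ or $x$. We put
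$$\alpha=D/m,\qquad \zeta=D/m^2,\qquad L=\min\{D,F\},$$
and write $\nu_t$ and $\mu_t$ for the masses of level $t$.

Without a subscript, $\mathbb P$ and $\mathbb E$ refer to a *uniformly chosen* viable mutant of $x$. By (3), $\mathbb P$ and $\mathbb P_x$ agree within constant factors.

### 3.3 Counting mutants

**Claim 1.** *For every $x$, we have $C^{-m}m^L\le W(x)\le C^mm^L$. For $k\ge0$, each of the events*
$$I+B\le L-k,\qquad J-J'\ge k,\qquad \Delta\ge k$$
*has probability at most $C^mm^{-k}$. If $D=o(m)$, then $\max W/\min W=e^{o(m)}$.*

*Proof.* Editing $L$ fixed free vertices gives $(m-1)^L$ viable mutants.

To specify a mutant, list the edited vertices, the targets of replies, and the vertices in coinages. Then give the targets of the non-reply edits, omitting those made at the symbol of a coinage. This shows that at most $8^Mn^j$ mutants have $I+B-K\le j$.

A viable mutant satisfies $I+B\le D-J$. It also satisfies $I+B\le I+R\le F-(J-J')$, since the non-stale replies have distinct unedited free targets. Hence $I+B\le L-(J-J')$. As $\Delta\le J-J'+K$, each listed event implies $I+B-K\le L-k$. This proves the first two assertions.

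For the last, use $c\binom{n-m}{D}(m-1)^D\le W\le(D+1)\binom MDn^D$. The ratio of these bounds is $e^{O(D)}$. ∎

The *skeleton* $\omega$ of a mutant is its set of non-idle edits. Its weight $\operatorname{wt}(\omega)$ is the number of mutants in the disk with that skeleton.

**Claim 2.** *Suppose $D\le F-\eta m$.*

*(a) Adding an edit to $\omega$ multiplies its weight by at most $C\zeta$, and by at least $c\zeta$ if $|\omega|\le D/2$.*

*(b) Given $\omega$, any $k$ specified idle edits are all present with probability at most $(C\zeta)^k$. There are exactly $D$ edits with probability $1-O(\zeta)$.*

*(c) Suppose also that $t\ge\eta m$ and $|\omega|\le D/2$. Given $\omega$, a free vertex without a repair is edited with probability between $c\alpha$ and $1-c$. This remains true after revealing, for up to $\min\{D,\eta m\}/4$ other free vertices, whether they are edited.*

*Proof.* For a set $U$ of free vertices, let $f_j(U)$ and $e_j(U)$ count the ways to make exactly $j$, and at most $j$, idle edits in $U$. Suppose $1\le j\le|U|-\eta m/2$. By (2), a set of $j-1$ idle edits can be extended in $\Theta(m^2)$ ways, so $jf_j\asymp m^2f_{j-1}$. Therefore
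$$e_j=(1+O(j/m^2))f_j,\qquad e_{j-1}/e_j\asymp j/m^2.$$
The odds that $v\in U$ is edited are
$$a_v\,e_{j-1}(U\setminus v)/e_j(U\setminus v)\asymp a_vj/m^2.$$
In particular, $e_j(U\setminus v)\asymp e_j(U)$.

Now $\operatorname{wt}(\omega)=e_{D-|\omega|}(U)$, where $U$ is the set of free vertices without a repair. This gives (a). Part (b) follows because at most $e_{j-k}(U)$ configurations contain $k$ specified edits. Revealing a vertex removes it from $U$ and lowers $j$ by at most one, which gives (c). ∎

There are at most $M$ possible replies and at most $Mn$ possible breaks. Under the hypothesis of Claim 2, the skeletons with given $R,B,S$ therefore have total weight at most
$$\operatorname{wt}(\emptyset)\,\frac{(C\alpha)^{R+S}(CD)^B}{R!\,B!\,S!}. \tag{4}$$

The *shape* of a mutant is its set of edited vertices together with its replies. The number of mutants with a given shape, which we call its weight, is the product of $a_v$ over the other edited vertices. Given the shape, their targets are independent and uniform under $\mathbb P$. Below, $(X)_k$ denotes a falling factorial.

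**Claim 3.** *Suppose $t\ge\eta m$. Then $\mathbb E[(K)_k\mid\text{shape}]\le(C\alpha^2)^k$. If also $D\le F-\eta m$, then*
$$\mathbb E[(S)_k\mid g]\le(C\alpha)^k,\qquad \mathbb E[RB\mid g]\le CD^2/m,\qquad \mathbb E[(K+E)_k\mid g]\le(C\alpha^2)^k,$$
*and, for $j\ge0$,*
$$\mathbb P(g=j+1)\le\mathbb E[R;\,g=j+1]\le C\alpha\,\mathbb P(g=j).$$

*Proof.* There are at most $D^{2k}$ lists of $k$ disjoint pairs of edited vertices. By (2), each is a list of coinages with probability at most $(t-1)^{-2k}$.

The bounds for $S$, $RB$ and $R$ follow from Claim 2(a). Delete, respectively, $k$ marked switches, a marked repair and a marked break, or a marked repair.

For $E$, mark a doubly edited word. We lower $E$ by one and preserve $g$ as follows.

- If the word has two switches, delete both. This can be reversed in at most $M^2$ ways.
- If it has a switch and a break, delete both and one repair. This can be reversed in at most $M^2n$ ways.
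- If it has two breaks, delete the one at its symbol and any one of the $R$ repairs. There are $R$ choices forward and at most $(B-1)nM\le RnM$ backward.

By Claim 2(a), the cases contribute the factors $M^2(C\zeta)^2$, $M^2n(C\zeta)^3$ and $nM(C\zeta)^2$. Each is $O(\alpha^2)$, so $\mathbb E[(E)_k\mid g]\le C\alpha^2\,\mathbb E[(E)_{k-1}\mid g]$. The shape determines $E$ and $g$, so the binomial formula for $(K+E)_k$ completes the proof. ∎

### 3.4 Intermediate radii

If $D=o(m)$, the condition $D\le F-\eta m$ holds for every language. Write $q(x)=\mathbb P_x(\Delta\le-1)$.

**Claim 4.** *Suppose $D=o(m)$, $D/\sqrt m$ is bounded away from zero, and $t\ge\eta m$. Then, for $k\ge1$,*
$$q\ge c\alpha\min\{1,\alpha+\alpha^2H\},\qquad \mathbb P_x(\Delta\ge k)\le C(C\alpha)^{k-1}\Big(\alpha^2+\frac{\sqrt m}{D}\,q\Big).$$

*Proof.* By Claim 3, $\mathbb P(g=0)=1-O(\alpha)$. If $g\le1$ and $|\omega|>D/4$, then $RB\ge cD^2$ or $S\ge cD$. By Markov's inequality, this has probability $O(1/m)=O(\alpha^2)$.

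Call $\omega$ *regular* if $g=0$, $|\omega|\le D/4$, $E=0$, and no two of its breaks form a coinage. Then
$$\mathbb P(g=0,\ \omega\text{ not regular})=O(\alpha^2).$$
A nonempty regular skeleton has $J\ge1$. Given such a skeleton, Claim 2 shows that $J'\ge1$ with probability at least $c\min\{1,J\alpha\}$, and that $K\ge1$ with probability $O(mn\zeta^2+D\zeta)=O(\alpha^2)$. By (1),
$$q\ge c\,\mathbb E[\min\{1,J\alpha\};\ \omega\text{ regular}]. \tag{5}$$

Skeletons consisting of one switch, or of one repair and one break, have total weight at least
$$c\big((F-H)\zeta+Hm^2\zeta^2\big)\operatorname{wt}(\emptyset)\ge c(\alpha+\alpha^2H)\operatorname{wt}(\emptyset).$$
So $\omega$ is regular and nonempty with probability at least $c\min\{1,\alpha+\alpha^2H\}-O(\alpha^2)$. This proves the bound on $q$. In particular, $q\ge c\alpha^2$.

To a skeleton with $g=1$ and $|\omega|\le D/4$ we can add a break in at least $cm^2$ ways. The result has $R$ breaks, so
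$$\mathbb P(g=1)\le C\,\mathbb E[R/D;\ \omega\text{ regular}]+O(\alpha^2).$$
By (5), the part of this expectation with $R\alpha\le1$ is at most $Cqm/D^2$. By (5), Claim 3 and Cauchy–Schwarz, the other part is at most $C\sqrt{q/m}\le Cq\sqrt m/D$. Hence $\mathbb P(g=1)\le C(\alpha^2+q\sqrt m/D)$.

Finally, $\Delta\le g+K+E$. Claim 3 gives $\mathbb P(g=j)\le(C\alpha)^{j-1}\mathbb P(g=1)$ for $j\ge1$, and $\mathbb P(K+E\ge i\mid g)\le(C\alpha^2)^i$. Summing over $g$ gives the tail bound. ∎

Losses are thus frequent when many repairs are available. We next show that a single jump makes many available.

**Claim 5.** *Suppose $\sqrt m\ll D\ll m$ or $D\asymp m$. There is $c_0>0$ such that $\mathbb P_x(H^*(y)<c_0D)=o(1)$, uniformly for $\eta m\le t(x)\le(1-\eta)m$. If $D\asymp m$, this probability is at most $e^{-cm}$.*

*Proof.* Outside an event of the permitted probability, $I+B\ge L/2\ge cD$ and $J-J'\le\eta m/2$. For $D\asymp m$, this is Claim 1. For $D=o(m)$, with probability $1-o(1)$ the skeleton is regular and there are $D$ edits.

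Fix such a shape. Let $U$ consist of the free vertices of $x$ that are not endpoints of non-stale replies. It has at least $\eta m/2$ vertices on each side. Reveal the targets of the non-reply edits in turn, skipping the $O(1)$ vertices with $h_v>\eta m/8$. Until $\eta m/8$ vertices have been hit, each target is a new vertex of $U$ with probability at least $c$.

So for small $c_0$, at least $3c_0D$ vertices of $U$ are hit, except with probability $e^{-cD}$. By Claim 3, $K\le c_0D$ with the same error bound. A hit vertex outside the coinages is free in $y$, and so is the vertex pointing at it. It therefore counts toward $H^*(y)$. ∎

We call a language *rich* if $H^*\ge c_0D$.

*Proof of Theorem 1(ii) when $D=o(m)$.* Let $\pi_t=\sum_{t(x)=t}\nu(x)q(x)$. Suppose $\eta m\le t\le(1-\eta)m$.

By Claims 4 and 5, a language $x$ of level $t$ jumps to a rich language of the same level with probability at least $\frac12-q(x)$. The rich languages of level $t$ thus have mass at least $\nu_t/2-\pi_t$. For rich languages, Claim 4 gives
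$$q/\alpha^2\ge c\min\{m/D,\,D^2/m\}\to\infty.$$
Hence $\alpha^2\nu_t=o(\pi_t)$, uniformly in this range.

The flux inequality (8) of the appendix and Claim 4 now give
$$\pi_t\le\beta\sum_{k=1}^D(C\alpha)^{k-1}\pi_{t-k}.$$
Here $\beta=o(1)$ for $2\eta m\le t\le(1-\eta)m$, and $\beta=O(1)$ at higher levels.

For any fixed $\kappa>0$, induction gives $\pi_t\le e^{-\kappa(t-2\eta m)}$ up to level $(1-\eta)m$. Beyond that level, the maximum of the last $D$ terms grows by at most a constant factor per level, independent of $\kappa$. Take $\kappa$ large and use $\nu_t\le C\alpha^{-2}\pi_t$. This gives $\nu(t>3\eta m)\le e^{-m}$. By Proposition 1 and Claim 1, $\mu(t>3\eta m)\to0$. ∎

### 3.5 Radii of order at most $\sqrt m$

Assume now that $D/\sqrt m\to2\gamma$. Put
$$A=\sum_{v\text{ free}}n_v=2mn-t(m+n)\asymp m^2.$$
For a side $X$ with opposite side $X'$, let $U(x)$ be the free part of $X'$. For $U\subseteq X'$, define
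$$Y_U(x)=\sum_{v\in X\text{ free}}\Big(\mathbf 1[x(v)\in U]-\frac{|U|}{|X'|}\Big).$$
Call $x$ *$\delta$-typical* if $|Y_U(x)|\le\delta m$ for both sides and for every $U$ that differs from $U(x)$ in at most one vertex.

For such $x$, adding or removing one vertex shows that $h_v=O(\delta m)$ for all $v$. Taking $U=U(x)$ shows that $(m-t)(n-t)/|X'|+O(\delta m)$ possible repairs have their target in $X$. Therefore
$$H=(m-t)(n-t)\frac{m+n}{mn}+O(\delta m),\qquad \sum_{\text{repairs }(v,w)}a_w=2(m-t)(n-t)+O(\delta m^2). \tag{6}$$

**Claim 6.** *For every $x$ and every fixed $\Lambda\ge1$,*
$$\mathbb E_x\Lambda^{|\omega|+K}=O(1),\qquad \mathbb E_x[e^{|\Delta|};\,|\Delta|\ge2]=O(\alpha^2).$$
*If $t\le(1-\eta)m$ and $x$ is $\delta$-typical, with $\delta$ small in terms of $\eta$, then*
$$\mathbb P_x(\Delta=1)\ge c\alpha,\qquad \frac{\mathbb P_x(\Delta=-1)}{\mathbb P_x(\Delta=1)}=\rho(t/m)+O(\delta)+o(1).$$

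*Proof.* Since $\alpha D=O(1)$ and $R=B+g$, the bound (4) is at most
$$\operatorname{wt}(\emptyset)\,\frac{(C\alpha)^{g+S}C^B}{R!\,B!\,S!}.$$
Thus $\mathbb E[\Lambda^{|\omega|};\,g+S\ge i]=O(\alpha^i)$ for $i=0,1,2$.

Next specify two edits of total gain $j$. The other edits of a viable skeleton satisfy $B\le R+j$. Applying Claim 2 to the specified edits and (4) to the others gives
$$\mathbb E[\Lambda^{|\omega|};\text{ both are present}]=\begin{cases}O(\zeta^2D^j),&j\ge0,\\ O(\zeta^2\alpha^{-j}),&j<0.\end{cases}$$

Call a mutant *exceptional* in the following cases. Each has probability $O(\alpha^2)$, even when weighted by $\Lambda^{|\omega|}$.

- $g+S\ge2$.
- $K\ge1$. The bound is $O(m^2\zeta^2)$.
- $E\ge1$. Words with zero, one and two breaks contribute $O(m^2\zeta^2+m^2\zeta^2\alpha+m^3\zeta^2\alpha^2)$.
- The target of a reply carries a repair. The repair determines the reply, so the bound is $O(m\zeta^2D^2)$.
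- Two reply targets carry idle edits, or one does and $g+S=1$. Use Claim 2(b), absorbing the choice of targets into $\Lambda$.

Let $K'$ count the coinages that contain an idle edit. Claim 2(b) gives $\mathbb E[(K')_k\mid\omega]\le(C\alpha^2)^k$, so $\mathbb E[\Lambda^{K'};K'\ge1\mid\omega]=O(\alpha^2)$. Since $K\le|\omega|+K'$, we obtain
$$\mathbb E\Lambda^{|\omega|+K}=O(1),\qquad \mathbb E[\Lambda^{|\omega|+K};\text{ exceptional}]=O(\alpha^2).$$
An unexceptional mutant has $\Delta=1$ if $g=1$. It has $\Delta=-1$ if $g=S=0$ and one repair is stale. Otherwise it has $\Delta=0$. As $|\Delta|\le|\omega|+K$, the first two assertions follow.

Now let $x$ be typical, so that $H\ge cm$. Skeletons with a single repair give $\mathbb P_x(\Delta=1)\ge c\alpha$. An unexceptional loss needs $R=B\ge1$ and a stale repair, which has probability $O(\alpha D\cdot\alpha)$. If $\gamma=0$, this is $o(\alpha)$, as required.

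Suppose $\gamma>0$. In the proof of Claim 2, the number of extensions is now $A-O(Dm)$. Hence skeletons of bounded size satisfy $\operatorname{wt}(\omega)\sim(D/A)^{|\omega|}\operatorname{wt}(\emptyset)$. Given such a skeleton, an unrepaired free vertex $w$ is edited with probability $(1+o(1))a_wD/A$.

There are $(1+O(R^2\delta))H^R/R!$ sets of $R$ repairs at distinct vertices. For fixed $B$, there are $(tM)^B/B!+O(m^{2B-1})$ such sets of $B$ breaks. Put
$$a=\frac{HD}A,\qquad b=\frac{tMD}A,\qquad \Sigma=\sum_{k\ge0}\frac{(ab)^k}{k!\,(k+1)!}.$$
We sum over $R=B+1$ for gains, and over $R=B$ with a marked stale repair for losses. The bound (4) dominates both sums. Up to errors $(O(\delta)+o(1))\alpha$, and using $\phi(1,1)=1$,
$$\frac{W(x)}{\operatorname{wt}(\emptyset)}\mathbb P_x(\Delta=1)=a\Sigma,\qquad \frac{W(x)}{\operatorname{wt}(\emptyset)}\mathbb P_x(\Delta=-1)=\phi_*\,b\,\Sigma\,\frac{D^2}{A^2}\sum_{\text{repairs }(v,w)}a_w.$$
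The series cancels in the ratio. By (6), the ratio is $2\phi_*mn\,tD^2/A^2+O(\delta)+o(1)$, which is the stated expression. ∎

Atypical languages must be controlled even at levels that are themselves very unlikely. This is the purpose of the weight $\chi$ in the next claim.

**Claim 7.** *For all $\delta,\kappa>0$ there is $c>0$ such that, for large $m$, every $\kappa$-Lipschitz function $\chi$ satisfies*
$$\sum_{x\text{ not }\delta\text{-typical}}\nu(x)e^{\chi(t(x))}\le e^{-cm}\sum_x\nu(x)e^{\chi(t(x))}.$$

*Proof.* Fix a side $X$ and a sign $\pm$. Take $\theta>0$ small in terms of $\delta$. Then take a constant $\ell$ with $(1+1/\ell)^n\le e^{\theta\delta m/4}$. Define
$$\Psi_U(x)=e^{\pm\theta Y_U(x)+\chi(t(x))}\,\ell^{-|U\triangle U(x)|}.$$
For an idle edit at $v\in X$, let $\xi(v,w)=\pm(\mathbf 1[w\in U]-\mathbf 1[x(v)\in U])$. Let $\xi=0$ for other idle edits. Only $O(|\omega|+K)$ vertices are repaired or change between free and bound. So for some constant $\Lambda$,
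$$\Psi_U(y)/\Psi_U(x)\le e^{\theta\sum\xi}\,\Lambda^{|\omega|+K}\le e^{O(D)},$$
where the sum is over the idle edits of $y$.

Suppose $\pm Y_U(x)\ge\delta m/2$. The sum of $\xi$ over all possible idle edits is $\mp|X'|Y_U(x)+O(m)$. For small $\theta$, the corresponding sums of $e^{\theta\xi}$ and of $e^{2\theta\xi}$ are therefore at most $(1-c)A$. We claim that
$$\mathbb E_x\Psi_U(y)\le(1-c)\Psi_U(x). \tag{7}$$
By passing to subsequences, it is enough to treat bounded $D$ and $D\to\infty$.

If $D$ is bounded, then with probability $1-o(1)$ there are $D$ edits, all idle, and no coinage. On this event $\phi$ is constant. The edits are thus within $o(1)$ in total variation of $D$ independent uniform idle edits. Since $\Psi_U(y)/\Psi_U(x)$ is bounded, (7) follows.

If $D\to\infty$, the sum of $e^{2\theta\sum\xi}$ over mutants with skeleton $\omega$ is at most
$$\sum_{j\le D-|\omega|}\frac{((1-c)A)^j}{j!}\le2(1-c)^D(C\zeta)^{|\omega|}\frac{A^D}{D!}.$$
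Also $\operatorname{wt}(\emptyset)\ge(A-O(Dm))^D/D!\ge cA^D/D!$. Summing over viable skeletons as in Claim 6 gives $\mathbb E_xe^{2\theta\sum\xi}\to0$. Cauchy–Schwarz and Claim 6 then give (7).

Stationarity and (7) imply
$$\sum_x\nu(x)\Psi_U(x)\le e^{\theta\delta m/2+O(D)}\sum_x\nu(x)e^{\chi(t(x))}\ell^{-|U\triangle U(x)|}.$$
Sum over $U$, the sides and the signs. The right side becomes at most $e^{3\theta\delta m/4+o(m)}\sum_x\nu(x)e^{\chi(t(x))}$. Each atypical $x$ contributes at least $\nu(x)e^{\theta\delta m+\chi(t(x))}/\ell$ to the left side. ∎

*Proof of Theorem 1(i).* In this proof, put
$$\sigma(x)=\mathbb P_x(\Delta\ne0)+\alpha^2,\qquad \pi_t=\sum_{t(x)=t}\nu(x)\sigma(x).$$
Fix $\tau\in(0,z_\gamma)$, with $z_\gamma+\tau<1$ if $z_\gamma<1$. Choose $\theta\in(0,\frac12)$ with $e^\theta\rho(z_\gamma-\tau)<1$. If $z_\gamma<1$, require also that $e^\theta<\rho(z_\gamma+\tau)$.

Let $\chi$ be continuous, equal to zero on $[(z_\gamma-\tau)m,(z_\gamma+\tau)m]$, and of slope $-\theta$ to the left. If $z_\gamma<1$, give it slope $\theta$ on the right up to $T=\lfloor(1-\eta)m\rfloor$, and slope $-\kappa$ beyond $T$. We take $\kappa$ large. We then take $\eta<\tau/2$ so small that $\chi(t)\ge cm$ at all levels with $|t/m-z_\gamma|\ge2\tau$.

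Let $r$ maximize $\pi_re^{\chi(r)}$. We show that $r$ lies in the interval where $\chi=0$.

First suppose that $z_\gamma<1$ and $r>T$. Then $\gamma>0$. At levels above $m/3$, Claim 4 gives $\sigma\le Cq$ and $\mathbb P_x(\Delta\ge k)\le C(C\alpha)^{k-1}\sigma$, with $C$ independent of $\eta$ and $\kappa$. Maximality gives $\pi_{r-k}\le e^{-\kappa+\theta(k-1)}\pi_r$. So (8) yields $\pi_r\le Ce^{-\kappa}\pi_r$, which is false for large $\kappa$.

Next suppose that $r\le T$ lies outside the interval. Since $\nu_t\le\alpha^{-2}\pi_t$, Claim 7 and maximality show that the atypical languages within $D$ levels of $r$ have mass $o(\pi_r)$. For typical languages of level at most $T$, Claim 6 shows that $\sigma$ is divided between unit steps up and down in the ratio $1:\rho$, up to $O(\delta)+o(1)$. Longer steps contribute $o(\sigma)$, even when weighted by $e^{|\Delta|}$.

If $r$ is to the right of the interval, then $\pi_{r-k}\le e^{\theta k}\pi_r$, and (8) gives
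$$\rho(r/m)\le e^\theta+O(\delta)+o(1).$$
If $r$ is to the left, then $r+D\le T$ and $\pi_{r+k}\le e^{\theta k}\pi_r$ for $k\le D$. The mirror image of (8) gives
$$1\le e^\theta\rho(r/m)+O(\delta)+o(1).$$
For small $\delta$, both contradict the choice of $\theta$.

Hence $\nu_t\le2\alpha^{-2}e^{-\chi(t)}$ for all $t$, and $\nu(|t/m-z_\gamma|\ge2\tau)\le e^{-cm}$. Claim 1 transfers this bound to $\mu$. ∎

### 3.6 Linear radii

Assume now that $D\asymp m$. Let $t_0=(M-D)/2$, the level at which $F=D$. Define
$$G(t)=\tfrac12t+\tfrac12(t-t_0)_+.$$
We will show that the jump chain pays a factor $m^{-1/2}$ for each word gained below $t_0$, and a factor $m^{-1}$ for each word gained above it. The two *zones* of levels
$$\mathcal Z_{1/2}=[\eta m,\ \min\{t_0,m\}-\eta m],\qquad \mathcal Z_1=[t_0+\eta m,\ (1-\eta)m]$$
are indexed by the slope of $G$. Either may be empty.

**Claim 8.** *Let $t(x)\in\mathcal Z_b$ and fix $\theta\in(0,b)$. Then $\mathbb E_xm^{\theta\Delta}\le\exp(Cm^\theta)$. If $x$ is rich, then also $\mathbb P_x(\Delta\ge0)\le\exp(-cm^b)$.*

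*Proof for $b=\frac12$.* Claims 2 and 3 apply. Divide the skeletons of gain $j+1$ into three groups.

- Those with $R\ge\sqrt m$ have probability at most $Cm^{-1/2}\mathbb P(g=j)$, by Claim 3.
- Those with $S\ge\sqrt m$ have probability at most $\frac12\mathbb P(g=j+1)$, also by Claim 3.
- To each of the others we can add a break in $cm^2$ ways, with weight factor at least $c/m$ and at most $\sqrt m$ ways back.

Hence $\mathbb P(g=j+1)\le Cm^{-1/2}\mathbb P(g=j)$. With Claim 3, this gives $\mathbb Em^{\theta(g+K+E)}\le\exp(Cm^\theta)$, which proves the first assertion.

Let $x$ be rich. To a skeleton with $R=r\le\sqrt m$ and $S\le\sqrt m$ we can add a repair and a break in $cm^3$ ways. The weight factor is at least $c/m^2$, and there are at most $(r+1)^2$ ways back. So
$$\mathbb P(R=r,\,S\le\sqrt m)\le\frac{C(r+1)^2}m\,\mathbb P(R=r+1,\,S\le\sqrt m).$$
Together with the factorial moments of $S$, this shows that $R\ge c\sqrt m$, except with probability $e^{-c\sqrt m}$.

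If $|\omega|>D/2$, then $J>D/4$ and $I+B<3D/4$. By Claim 1, this has probability at most $e^{-cm}$. We may therefore apply Claim 2(c) in turn to $c\sqrt m$ repair targets. A target that is itself repaired is already edited. It follows that $J'\ge c_1\sqrt m$ for some $c_1>0$, except with probability $e^{-c\sqrt m}$. The moment bound above gives $g+K+E<c_1\sqrt m$ with the same error. Now use (1).

*Proof for $b=1$.* Let $u$ count the unedited free vertices. At most $u+K$ words are created, so
$$\Delta\le u+K-(B+S)/2.$$
We compare shapes, using $a_v\asymp m$.

In a shape with $u=k+1$, make one unedited free vertex idle. There are $k+1$ choices, the weight factor is at least $cm$, and there are at most $M$ ways back. If the shape already has $D$ edits, then $B+S\ge D-F\ge2\eta m$, and we first make room as follows.

- If $S\ge\eta m$, delete a switch. There are at least $\eta m$ choices and at most $M$ ways back.
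- Otherwise $R\ge B\ge\eta m$. Delete a break and turn a repair into an idle edit. There are at least $\eta^2m^2$ choices and at most $M^2$ ways back.

Both operations preserve $g$ and $u$, and change the weight by a factor of order one. Hence $(k+1)\mathbb P(u=k+1)\le C\,\mathbb P(u=k)$, and $\mathbb P(u=k)\le C^k/k!$. With Claim 3, we obtain $\mathbb Ez^{u+K}\le e^{Cz}$ for $z\ge1$. This proves the first assertion.

Let $x$ be rich, and consider a shape with $B+S=j<\min\{\eta m,H^*/2\}$. Since $F+j+1\le D$, the following operations stay in the disk.

- If $R\ge H^*/2$, then $g\ge1$, and we add a break. There are at least $cm$ choices, the weight factor is at least $cm$, and there are at most $j+1$ ways back.
- Otherwise add a break and a repair, overwriting an idle edit if necessary. There are at least $cm^2$ choices, the weight factor is at least $c$, and there are at most $2M(j+1)$ ways back.

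So $\mathbb P(B+S=j)\le\frac{C(j+1)}m\mathbb P(B+S=j+1)$. For some $c_1>0$, we therefore have $B+S\ge2c_1m$ and $u+K<c_1m$, except with probability $e^{-cm}$. On this event $\Delta<0$. ∎

**Claim 9.** *Uniformly in $t$, $\nu_t\le m^{-G(t)+o(m)}$.*

*Proof.* We prove $\nu_t\le m^{-G(t)+O(\eta m)}$ for large $m$, with an implied constant independent of $\eta$. The levels outside the zones form at most three gaps, each of length at most $3\eta m$. The bound is trivial on the gap containing level $0$. We extend it upward across each zone and each later gap.

*Crossing a zone.* Let $\mathcal Z_b=[t_1,t_2]$, $\theta=b-\eta$ and $\Gamma=\exp(m^{b-\eta/2})$. Put $\Psi(x)=0$ if $t(x)<t_1$, and otherwise
$$\Psi(x)=\min\big\{m^{\theta t_2},\ m^{\theta t(x)}\,\Gamma^{\mathbf 1[x\text{ not rich}]}\big\}.$$
For $x$ in the zone, apply Hölder's inequality, using Claim 8 with exponent $b-\eta/2$. With Claim 5, this gives
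$$\Gamma\,\mathbb E_x[m^{\theta\Delta};\,y\text{ not rich}]=o(1).$$
If $x$ is rich, it also gives $\mathbb E_x[m^{\theta\Delta};\Delta\ge0]=o(1)$, and hence $\mathbb E_xm^{\theta\Delta}=o(1)$. In any case, $\mathbb E_xm^{\theta\Delta}=o(\Gamma)$ by Claim 8.

Thus $\mathbb E_x\Psi(y)\le\Psi(x)/2$ whenever $0<\Psi(x)<m^{\theta t_2}$. From its maximum value, $\Psi$ cannot increase. From a level $t<t_1$, Claim 1 gives $\mathbb E_x\Psi(y)\le C^mm^{\theta t_1-(t_1-t)}$. By stationarity,
$$\sum_{x:\,\Psi(x)<m^{\theta t_2}}\nu(x)\Psi(x)\le C^mm^{\theta t_1}\sum_{t<t_1}\nu_tm^{-(t_1-t)}\le m^{\theta t_1-G(t_1)+O(\eta m)},$$
because $G$ is $1$-Lipschitz. This proves the bound on all but the last $o(m)$ levels of the zone. We add those levels to the next gap.

*Crossing a gap.* Let $t\ge\eta m$ and $k\le\min\{t,4\eta m\}$. For small $\eta$ we have $2k\le L$. Choose distinct free symbols $w_1,\dots,w_k$ and distinct bound objects $v_1,\dots,v_k$.

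In one jump, point each $w_i$ at $v_i$, and edit $L-k$ other free vertices to point at bound vertices. In a second jump, switch each $v_i$ to $w_i$, point $w_i$ at another bound object, and edit $L-2k$ other free vertices to point at bound vertices.

Both jumps have gain zero, and together they destroy exactly $k$ words and create none. There are at least $(t-1)^{L-k}$ choices for the first and $(t-1)^{L-2k}$ for the second. By Claim 1 and stationarity, $\nu_t\le C^mm^{3k}\nu_{t-k}$. This extends the bound across the gap. ∎

**Claim 10.** *Uniformly in $t$, $\nu_t\le m^{G(m)-G(t)+o(m)}\nu_m$.*

*Proof.* We show that from any language of level $t$, the chain reaches level $m$ within $m$ jumps with probability at least $m^{G(t)-G(m)-O(\eta m)}$. By stationarity, $\nu_t$ times this bound is at most $(m+1)\nu_m$, which proves the claim. We use two kinds of jumps.

*Long jumps.* Let $k\le\min\{m-t,D/2\}$ and $t+k\ge\eta m$. Pair $k$ fixed free objects with $k$ fixed free symbols. Edit $L-2k$ other free vertices to point into the resulting $t+k$ words. This gives at least $k!\,(t+k-1)^{L-2k}$ viable mutants with $\Delta=k$. Since $k!\ge e^{-m}m^k$, their probability is at least $C^{-m}m^{-k}$.

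So any level $t'\ge\max\{t,\eta m\}$ can be reached in $O(1)$ jumps, with probability at least $m^{-(t'-t)-o(m)}$.

*Short jumps.* Here we define richness and the lower zone with $\eta/2$ in place of $\eta$. Let $x$ be rich and in this enlarged zone, and put $k=\lceil\sqrt m\rceil$. Summing (4), with $m^B\le m^{(R+B)/2}$, gives $\mathbb P(\omega=\emptyset)\ge e^{-C\sqrt m}$.

Fix one repair at each of $H^*$ vertices. These repairs have distinct targets, so each shares an endpoint with at most two others. There are therefore at least $(cm)^k/k!$ sets of $k$ repairs with disjoint endpoints. By Claim 2, each has weight at least $(c/m)^k\operatorname{wt}(\emptyset)$, and all its targets stay unedited with conditional probability at least $c^k$. In that case $\Delta\ge k$. Subtracting the error in Claim 5,
$$\mathbb P_x(\Delta\ge k,\ y\text{ rich})\ge m^{-k/2}e^{-C\sqrt m}.$$

*The path.* If necessary, first make a long jump to level $\lceil\eta m\rceil$. If the level is now in $\mathcal Z_{1/2}$, make one jump to a rich language, losing at most $\eta m/2$ levels. This succeeds with probability $1-o(1)$ by Claims 1 and 5, since $\Delta\ge-J$ and $I+B\le D-J$. Then make short jumps until the level exceeds $\mathcal Z_{1/2}$. There are $O(\sqrt m)$ of them, so their factors $e^{-C\sqrt m}$ multiply to $m^{-o(m)}$. Finish with long jumps. The product of the probabilities is as required. ∎

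*Proof of Theorem 1(ii) and (iii) when $D\asymp m$.* At level $t$ we have $L=D-2(t-t_0)_+$. Put
$$f(t)=D-L-G(t)=-\tfrac12t+\tfrac32(t-t_0)_+.$$
By Claim 1, $W(x)=m^{L+o(m)}$, so $\sum_x\nu(x)/W(x)\ge m^{-D-o(m)}$. Proposition 1 and Claims 9 and 10 now give
$$\mu_t\le m^{f(t)+o(m)},\qquad \mu_t\le m^{f(t)-f(m)+o(m)}.$$
The function $f$ is convex, with $f(0)=0$. Moreover, $f(m)$ has the sign of $\frac23m-t_0$, which is the sign of $D-(n-m/3)$.

In case (ii), $f(m)\le-cm$. Convexity gives $f(t)\le-ct$, and the first bound shows that $t/m\to0$. In case (iii), $f(m)\ge cm$. Convexity gives $f(t)-f(m)\le-c(m-t)$, and the second bound shows that $t/m\to1$. ∎

### 3.7 Discussion

The collapse occurs because a lone mutant is scored only against the resident language. A repair pays for a break, much as a favorable gene carries linked genes with it [8]. If the repair is stale, the mutant's own speakers never receive the word that paid for the break. Once $d$ is of order $\sqrt m$, such losses are as frequent as true improvements. On this scale the losing mutant is initially tied with the residents and spreads only if all of them copy it at once. So $\phi_*$ is small in a large population, and the constant in the first threshold is then large.

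The recovery has a different cause. By Claim 9, the jump chain concentrates on inefficient languages at every linear radius, including unrestricted mutation. Above level $t_0$, however, each extra word removes two free vertices and divides the number of viable mutants by about $m^2$. Efficient languages are reached very rarely but last very long. The value $d\sim(3n-m)/6$ is where their duration makes up for their rarity. This argument uses only the first two properties in (3), which is why $N$ and the $p_i$ do not enter the second threshold.

## 4 Concluding Remarks

For a fixed population of at least three agents, vanishing mutation probability and $n/m\to\lambda>1$, Theorem 1 gives the limiting efficiency on every scale of the mutation radius, apart from the single point $d/m\to(3\lambda-1)/6$. Deciding that point would require sharper estimates than our errors of $m^{o(m)}$.

Two further cases remain open. Our proofs need a linear number of free vertices, so they do not cover $n/m\to1$. They also treat $N$ as fixed, and it would be useful to know how fast the population must grow with the vocabulary to prevent the collapse.

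## Appendix: Rare Mutations and Stationary Flux

**The reduction.** This is the argument of [4], applied to the present dynamics. When $\epsilon=0$, the population is absorbed in a state where all agents use one language. The stationary mass of all other states therefore vanishes as $\epsilon\to0$.

Watch the process only on single-language states. For $y\ne x$ in the disk around $x$, its transition probability is $\epsilon\,\iota\,\phi(g,\Delta)+O(\epsilon^2)$. Here $\iota$ is $\sum_ip_i$ divided by the size of the disk, and does not depend on $x$. Transitions to languages outside the disk have probability $O(\epsilon^2)$.

Divide the balance equations by $\epsilon$. Every limit point $\mu$ of the stationary distributions then satisfies
$$\sum_x\mu(x)W(x)\,\mathbb P_x(y)=\mu(y)W(y).$$
So $\mu W$ is proportional to the unique stationary distribution $\nu$.

**The flux inequality.** In stationarity, the flow out of the levels $\{t,\dots,m\}$ equals the flow into them. Keeping only the outflow from level $t$ gives
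$$\sum_{t(x)=t}\nu(x)\,\mathbb P_x(\Delta\le-1)\le\sum_{k=1}^{D}\ \sum_{t(x)=t-k}\nu(x)\,\mathbb P_x(\Delta\ge k), \tag{8}$$
since $|\Delta|\le D$. The mirror image, with up and down exchanged, holds for the same reason.
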